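\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}
\title{Estimation faster than $\sqrt n$ for diffusion processes with many covariates and leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $S$-sparse vector $\theta$ in the diffusion coefficient $\exp(\theta^TZ_t)$ from $n$ observations on a fixed time interval. The $p$ covariates are bounded regular diffusions, conditionally independent given the driving Brownian motion, with $p\ge n^3$ and $\log p=o(n)$. Suppose that their correlations with this Brownian motion are constant in time, positive and bounded away from zero. For fixed $S\ge2$ and every $q\in[1,\infty]$, we prove that the minimax $l_q$ rate is $(\log p)/n$, the square of the usual rate, although each covariate has its own unknown coefficient functions. The lower bound persists when the driving Brownian motion is observed. For known transforms of Brownian motions with small unknown correlations, we determine the whole transition between the rates $(\log p)/\sqrt n$ and $(\log p)/n$.
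\end{abstract}

\section{Introduction}

This paper determines optimal rates of convergence in the model
\begin{equation}\label{model}
X_t=X_0+\int_0^tb(X_s)\,ds+\int_0^t\exp(\theta^TZ_s)\,dW_s
\end{equation}
of Fujimori and Nishiyama (2016). Here $W$ is a Brownian motion, the drift $b$ is unknown, and $\theta\in\mathbb R^p$ has at most $S$ non-zero components. The data are the values of $X$ and of the bounded covariates $Z=(Z^1,\dots,Z^p)$ at the times $t_k=k/n$, $0\le k\le n$, with $p\gg n$. Following the example which motivates that paper, we let the covariates be transforms of other diffusions:
\begin{equation}\label{cov}
Z^i_t=\phi_i(Y^i_t),\qquad Y^i_t=\int_0^t\mu_i(Y^i_s)\,ds+\lambda_iW_t+B^i_t,
\end{equation}
where $W,B^1,\dots,B^p$ are independent standard Brownian motions. A non-zero $\lambda_i$ correlates a potential driver of the volatility with the noise of $X$. This is known as leverage.

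For fixed $S$ and $\log p=O(n^\zeta)$ with $\zeta<1$, Fujimori and Nishiyama (2016) apply the Dantzig selector of Cand\`es and Tao (2007) to the quasi-likelihood. Under a compatibility condition they obtain the $l_1$ rate $\gamma_n=n^{\alpha-1/2}$, where $\zeta/2<\alpha<1/2$. This is slightly slower than $\sqrt{(\log p)/n}$. The method is developed for other models by Fujimori (2019) and Fujimori and Tsukuda (2024). For regular elliptic diffusions of fixed dimension, the error $n^{-1/2}$ cannot be improved (Genon-Catalot and Jacod (1993), Gobet (2001)). It is also the rate for the diffusion parameter in the degenerate models of Gloter and Yoshida (2020).

We show that this barrier disappears in high dimension. Let $p\ge n^3$ and let the $\lambda_i$ be positive and bounded away from zero. Under regularity conditions, we construct an estimator whose $l_1$ error for fixed $S$ is of order $(\log p)/n$. This is $o(\gamma_n^2)$ for every $\zeta<1$. The estimator knows none of $b,\phi_i,\mu_i,\lambda_i$, and no compatibility condition is assumed. It uses the increments of the covariates, most of which do not enter (\ref{model}), to measure the noise $W$ and divide it out. We also show that for $S\ge2$ no law of the covariates in our class permits a better rate. The obstruction is the unobserved L\'evy area between $W$ and an active covariate. Finally, when $\mu_i=0$ and the $\phi_i$ are known, we find how much leverage is needed. The gain starts when the root mean square of the $\lambda_i$ reaches $(np)^{-1/4}$, and it is complete at $p^{-1/4}$. We are not aware of earlier results of these kinds for (\ref{model}).

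Several of our tools come from elsewhere. Recovering a latent factor by cross-sectional averages goes back to Pesaran (2006) and Fan and Liao (2022), among others. The level $(np)^{-1/4}$ is the familiar threshold for weak factors, see Onatski (2012). The additional difficulty here is that the loadings are unknown functions of moving states, while the scale of the average has to be held constant in time with precision $1/n$. Our design inequality is an analogue of the restricted eigenvalue bounds for random walks of Wijler (2022) and Mei and Shi (2024). We prove it by the small-ball and sparsification arguments of Oliveira (2016) and Lecu\'e and Mendelson (2017). The lower bounds use the entropy method of Yang and Barron (1999). The role of the L\'evy area as an obstruction to pathwise approximation was found by Clark and Cameron (1980).

Section 2 gives the assumptions and the estimators, Section 3 the theorems, and Section 4 the proofs.

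We write $\|\cdot\|_q$ for the $l_q$ norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for the $i$-th unit vector and $\KL$ for the Kullback--Leibler divergence. We put $I_k:=[t_{k-1},t_k)$ and $\sigma_t:=\exp(\theta^TZ_t)$. The normalized increments of a process $U$ are
\[
\Delta_kU:=\sqrt n\,(U_{t_k}-U_{t_{k-1}}).
\]

\section{Preliminaries}

Let $\{\mathcal F_t\}$ be the filtration generated by $W,B^1,\dots,B^p$. Fix a constant $C\ge1$. The parameter $\theta$ belongs to the set $\Theta_S$ of vectors with at most $S$ non-zero components and $\|\theta\|_1\le C$, and $T_0$ denotes its support. Let $\Pi$ be the set of nuisance parameters $\pi=(X_0,b,(\mu_i,\phi_i,\lambda_i)_{i\le p})$ which satisfy the following.

\begin{assumption}\label{reg}
\begin{description}
\item[$(i)$] $X_0$ is non-random, $|X_0|\le C$, $|b(0)|\le C$, and $b$ is $C$-Lipschitz.
\item[$(ii)$] For every $i$, $|\lambda_i|\le C$, $|\mu_i|\le C$, and $\mu_i$ is $C$-Lipschitz.
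\item[$(iii)$] For every $i$, the function $\phi_i$ and its first three derivatives are continuous and bounded by $C$, and $\phi_i'(y)\ge C^{-1}e^{-C|y|}$.
\end{description}
\end{assumption}

Shifted and scaled versions of $\arctan$ and $\tanh$ are admissible. These conditions imply the regularity conditions (Assumption 2.1) of Fujimori and Nishiyama (2016). Throughout, $p=p_n$ and $S=S_n$ satisfy
\begin{equation}\label{growth}
p\ge n^3,\qquad S\ge2,\qquad S\log p=o(n).
\end{equation}

Given a tuning constant $K_0\ge32$, put
\[
\tau:=\sqrt{K_0S},\quad m:=\lceil\tau^2\log p\rceil,\quad k_0:=\lceil n/2\rceil,\quad N:=\Big\lfloor\frac{n-k_0}{16m}\Big\rfloor .
\]
We cut the second half of the sample into groups of eight increments. Let $u_l:=t_{k_0+8l}$ and
\[
\Delta^{(l)}U:=(\Delta_{k_0+8l+1}U,\dots,\Delta_{k_0+8l+8}U)^T,\qquad 0\le l<2mN.
\]
Define the filter $H:\mathbb R^{2mN}\to\mathbb R^m$ by
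\[
(Hy)_j:=\frac1N\sum_{r=0}^{N-1}(y_{2jN+N+r}-y_{2jN+r}),\qquad0\le j<m.
\]
Let $A$ be the $m\times p$ matrix whose $i$-th column is $H$ applied to $(Z^i_{u_l})_l$. For a vector of responses $y$, we consider a measurable minimizer of the square-root LASSO criterion (Belloni {\it et al}.\ (2011))
\begin{equation}\label{crit}
\vartheta\longmapsto\|\vartheta\|_1+\tau\|Hy-A\vartheta\|_2,\qquad\vartheta\in\mathbb R^p.
\end{equation}
We use two choices of $y$. Write $\mathcal L(z):=\log\max(\|z\|_2,1/n)$.

\medskip\noindent{\bf Unknown dynamics.}
At time $u_l$, we average the covariates which are back at their initial values:
\[
G_l:=\{i:|Z^i_{u_l}-Z^i_0|\le1/n\},\qquad\bar Z^l_t:=\frac1{|G_l|}\sum_{i\in G_l}Z^i_t .
\]
This average has almost the same loading on $W$ at time $u_l$ as at time $0$, so it can be calibrated on the first few observations. Let $q_l(t,x)$ be the polynomial of total degree at most two such that $q_l(t_k,X_{t_k})=\bar Z^l_{t_k}$ for $k=0,\dots,5$. Put $\omega_l:=\partial_xq_l(0,X_0)$. The estimator $\hat\theta_n$ minimizes (\ref{crit}) with
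\begin{equation}\label{y1}
y_l:=\mathcal L(\Delta^{(l)}X)-\mathcal L(\Delta^{(l)}\bar Z^l)+\log|\omega_l| .
\end{equation}

\medskip\noindent{\bf Known transforms.}
If the $\phi_i$ are known, then $Y=(Y^1,\dots,Y^p)^T$ is observed at the times $t_k$. Put $\hat\lambda:=\sum_{k\le k_0}\Delta_kX\,\Delta_kY\in\mathbb R^p$. The estimator $\tilde\theta_n$ minimizes (\ref{crit}) with
\begin{equation}\label{y2}
y_l:=\mathcal L(\Delta^{(l)}X)-\log\|\Delta^{(l)}(\hat\lambda^TY)\|_2 .
\end{equation}
In either case, the estimator is set to zero if some $y_l$ is undefined.

\section{The optimal $l_q$ rates of convergence}

Condition (\ref{growth}) is assumed in all three theorems. The constants $K_0$, $K_1$ and $c_1$ are positive and depend only on $C$ and $\epsilon$.

\begin{thm}\label{upper}
Let $\Pi_+:=\{\pi\in\Pi:\lambda_i\ge1/C\text{ for all }i\}$. For every $\epsilon>0$ there exist $K_0$ and $K_1$ such that
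\[
\limsup_{n\to\infty}\sup_{\theta\in\Theta_S,\,\pi\in\Pi_+}P_{\theta,\pi}\Big(\|\hat\theta_n-\theta\|_1\ge K_1\frac{S^{3/2}\log p}{n}\Big)\le\epsilon .
\]
\end{thm}

\begin{thm}\label{lower}
For every $\epsilon>0$ there exists $c_1$ such that, for every $q\in[1,\infty]$ and every sequence $\pi=\pi_n\in\Pi$ with $b=0$,
\[
\liminf_{n\to\infty}\inf_{\check\theta}\sup_{\theta\in\Theta_S}P_{\theta,\pi}\Big(\|\check\theta-\theta\|_q\ge c_1S^{\frac1q-1}\min\Big\{1,\frac{S^{3/2}\log p}n\Big\}\Big)\ge1-\epsilon .
\]
The infimum is over all estimators which use the discrete observations, the value of $\pi$, and the entire paths of $W,Z^2,\dots,Z^p$.
\end{thm}

The zero estimator has $l_1$ error at most $C$. Hence the minimax $l_1$ rate over $\Theta_S\times\Pi_+$ is $\min\{1,S^{3/2}(\log p)/n\}$. Since $\|\cdot\|_q\le\|\cdot\|_1$, the minimax $l_q$ rate for fixed $S$ is $(\log p)/n$ for every $q\in[1,\infty]$. When $S\to\infty$, we claim sharpness only for $q=1$.

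The last theorem allows the $\lambda_i$ to be small and to have arbitrary signs.

\begin{thm}\label{trans}
Fix known functions $\phi_i$ satisfying Assumption \ref{reg} $(iii)$, and let $\rho=\rho_n\in[0,1]$. Let $\Pi_\rho$ consist of those $\pi\in\Pi$ which have these $\phi_i$, have $\mu_i=0$ for all $i$, and satisfy $\|\lambda\|_2^2\ge p\rho^2$. Put
\[
\nu_n:=\min\{n,\max(1,np\rho^4)\},\qquad r_n:=\frac{S^{3/2}\log p}{\sqrt{n\nu_n}} .
\]
For every $\epsilon>0$ there exist $K_0,K_1,c_1$ for which the following hold.
\begin{description}
\item[$(i)$] The estimator $\tilde\theta_n$, which does not depend on $\rho$, satisfies
\[
\limsup_{n\to\infty}\sup_{\theta\in\Theta_S,\,\pi\in\Pi_\rho}P_{\theta,\pi}\big(\|\tilde\theta_n-\theta\|_1\ge K_1r_n\big)\le\epsilon .
\]
\item[$(ii)$] For every $q\in[1,\infty]$, with the infimum over all estimators based on the discrete observations,
\[
\liminf_{n\to\infty}\inf_{\check\theta}\sup_{\theta\in\Theta_S,\,\pi\in\Pi_\rho}P_{\theta,\pi}\big(\|\check\theta-\theta\|_q\ge c_1S^{\frac1q-1}\min\{1,r_n\}\big)\ge1-\epsilon .
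\]
For $\rho=0$, this remains true when $\lambda=0$ is known.
\end{description}
\end{thm}

For fixed $S$, the minimax $l_q$ rate in Theorem \ref{trans} is therefore the minimum of $1$ and
\[
\begin{cases}
(\log p)/\sqrt n,&\rho\le(np)^{-1/4},\\
(\log p)/(n\rho^2\sqrt p),&(np)^{-1/4}\le\rho\le p^{-1/4},\\
(\log p)/n,&p^{-1/4}\le\rho .
\end{cases}
\]
For example, let $\log p\asymp n^\zeta$ with $1/2\le\zeta<1$. Without leverage no estimator is uniformly consistent, so the compatibility condition of Fujimori and Nishiyama (2016) cannot simply be dropped. With the exponentially small leverage $\rho=p^{-1/4}$, the error is of order $n^{\zeta-1}$.

\section{Proofs}

Unless stated otherwise, $K$ and $c$ are positive constants which depend only on $C$ and may change from line to line. The sample size $n$ is large, and all estimates, including those written with $O_p$, are uniform in $\theta$ and $\pi$. We write $U=O_*(a)$ if the $L^r$ norm of $U$ is at most $K_ra$ for every $r<\infty$. Estimates of this form for stochastic integrals follow from the Burkholder--Davis--Gundy and Minkowski inequalities. We put $M^i:=\lambda_iW+B^i$ and $w_l:=\Delta^{(l)}W$.

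The filter $H$ annihilates constant sequences. Since $N\asymp n/m$, we also have
\begin{equation}\label{H}
\|H\eta\|_2^2\le\frac{Km}n\|\eta\|_2^2,\qquad E\|H\eta'\|_2^2\le\frac{Km^2}n\max_lE[(\eta_l')^2]
\end{equation}
for any sequence $\eta$ and any sequence $\eta'$ of centered uncorrelated variables.

\subsection{A stochastic inequality for the filtered covariates}

Let $D$ be the diagonal matrix with entries $d_i:=\min_{t\le1}\phi_i'(Y^i_t)$.

\begin{lem}\label{design}
With probability at least $1-2e^{-m/16}$,
\[
\|Dh\|_2\le K\big(\|Ah\|_2+\tau^{-1}\|h\|_1\big)\qquad\text{for all }h\in\mathbb R^p .
\]
\end{lem}

\begin{proof}
Put $s_j:=u_{2jN}$ and $T:=8N/n\asymp1/m$. Then $A_{ji}=\int\Lambda_j\,dZ^i$, where $\Lambda_j$ is the average of the indicators of $N$ intervals of length $T$ contained in $[s_j,s_{j+1}]$. Hence $0\le\Lambda_j\le1$, and $\int\Lambda_j^2dt\ge T/2$ by the Cauchy--Schwarz inequality. It\^o's formula gives
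\[
A_{ji}=\phi_i'(Y^i_{s_j})\int\Lambda_j\,dM^i+R_{ji},\qquad E\big[|R_{ji}|\,\big|\,\mathcal F_{s_j}\big]\le K/m .
\]
Fix $h$ and put $V_j:=(\sum_ih_i^2\phi_i'(Y^i_{s_j})^2)^{1/2}\ge\|Dh\|_2$. Given $\mathcal F_{s_j}$, the leading part of $(Ah)_j$ is centered Gaussian with variance at least $TV_j^2/2$. So the event
\[
|(Ah)_j|\ge cV_j/\sqrt m-K\|h\|_1/m
\]
has conditional probability at least $1/2$, and it belongs to $\mathcal F_{s_{j+1}}$. By the Azuma--Hoeffding inequality, at least $m/4$ of these events occur with probability at least $1-e^{-m/8}$. In that case
\begin{equation}\label{fixedh}
\|Dh\|_2\le K\big(\|Ah\|_2+m^{-1/2}\|h\|_1\big).
\end{equation}
Let $k:=\lfloor\tau^2/32\rfloor$. There are at most $(2p)^k\le e^{m/16}$ averages of $k$ signed unit vectors. Thus (\ref{fixedh}) holds for all of them with probability at least $1-e^{-m/16}$.

Next, $|A_{ji}|\le K(1/m+O_{ji})$, where $O_{ji}$ is the oscillation of $M^i$ on $[s_j,s_{j+1}]$. These oscillations are independent in $j$, and $E\exp(cmO_{ji}^2)\le2$. Chernoff's bound gives $\max_i\|A\mathbf e_i\|_2\le K$ with probability at least $1-pe^{-2m}\ge1-e^{-m}$.

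Suppose that both events occur, and let $\|h\|_1=1$. Let $h'$ be the average of $k$ independent vectors, each equal to $\mathrm{sign}(h_i)\mathbf e_i$ with probability $|h_i|$, and write $E'$ for the expectation over $h'$. Then $E'h'=h$ and $E'\|A(h'-h)\|_2^2\le K/k$. By Jensen's inequality and (\ref{fixedh}),
\[
\|Dh\|_2\le E'\|Dh'\|_2\le K\big(\|Ah\|_2+k^{-1/2}+m^{-1/2}\big).
\]
Both $k$ and $m$ are at least $\tau^2/64$, which finishes the proof.
\end{proof}

\begin{lem}\label{reduce}
For every $\epsilon>0$ there is $K_0$ such that the following holds with probability at least $1-\epsilon/2-o(1)$. For any responses $y$, every minimizer $\vartheta$ of (\ref{crit}) satisfies
\[
\|\vartheta-\theta\|_1\le4\tau\|H\eta\|_2,\qquad\text{where }\eta_l:=y_l-\theta^TZ_{u_l}.
\]
\end{lem}

\begin{proof}
Put $h:=\vartheta-\theta$. Comparing the values of (\ref{crit}) at $\vartheta$ and at $\theta$, we get
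\[
\|h\|_1+\tau\|Ah\|_2\le2\|h_{T_0}\|_1+2\tau\|H\eta\|_2 .
\]
Let $\Sigma:=\sum_{i\in T_0}d_i^{-2}$. On the event of Lemma \ref{design},
\[
\|h_{T_0}\|_1\le\Sigma^{1/2}\|Dh\|_2\le K\Sigma^{1/2}\tau^{-1}\big(\|h\|_1+\tau\|Ah\|_2\big).
\]
Assumption \ref{reg} gives $E\Sigma\le KS$. For large $K_0$, Markov's inequality shows that $K\Sigma^{1/2}\tau^{-1}\le1/4$ with probability at least $1-\epsilon/2$. The two displays then give the claim.
\end{proof}

\subsection{Some expansions of the responses}

\begin{lem}\label{log}
Suppose that $z_l=s_l\{w_l+e_l+O_*(1/n)\}$ with $s_l\in[c,K]$. Suppose also that $e_l=O_*(n^{-1/2})$ is $\mathcal F_{u_{l+1}}$-measurable and that
\begin{equation}\label{center}
E\big[w_l^Te_l/\|w_l\|_2^2\,\big|\,\mathcal F_{u_l}\big]=0 .
\end{equation}
Then $\eta_l:=\mathcal L(z_l)-\log s_l-\log\|w_l\|_2$ satisfies $\|H\eta\|_2=O_p(m/n)$.
\end{lem}

\begin{proof}
As $w_l$ is standard Gaussian in $\mathbb R^8$, we have $\|w_l\|_2^{-1}\in L^r$ for all $r<8$. The variables $\eta_l':=w_l^Te_l/\|w_l\|_2^2$ are therefore martingale differences with variance at most $K/n$. By (\ref{H}), it suffices to prove that $E(\eta_l-\eta_l')^2\le K/n^2$.

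Put $\kappa:=\|z_l/s_l-w_l\|_2/\|w_l\|_2$. Its $L^7$ norm is at most $Kn^{-1/2}$ by H\"older's inequality. So the event $\mathcal B:=\{\kappa>1/2\}\cup\{s_l\|w_l\|_2<2/n\}$ has probability at most $Kn^{-7/2}$. Outside $\mathcal B$ we have $\|z_l\|_2\ge1/n$, and Taylor's formula gives
\[
|\eta_l-\eta_l'|\le K\kappa^2+O_*(1/n)/\|w_l\|_2 .
\]
The right-hand side has $L^2$ norm at most $K/n$. Furthermore, the $L^6$ norm of $\eta_l-\eta_l'$ is at most $K\log n$. Hence the $L^2$ norm of $(\eta_l-\eta_l')1_{\mathcal B}$ is at most $Kn^{-7/6}\log n\le K/n$.
\end{proof}

\begin{lem}\label{X}
For $\pi\in\Pi$, the sequence $\eta^X_l:=\mathcal L(\Delta^{(l)}X)-\theta^TZ_{u_l}-\log\|w_l\|_2$ satisfies $\|H\eta^X\|_2=O_p(m/n)$.
\end{lem}

\begin{proof}
For $t\in[u_l,u_{l+1}]$ we have $b(X_t)=b(X_{u_l})+O_*(n^{-1/2})$ and $b(X_{u_l})=O_*(1)$. Since $\|\theta\|_1\le C$, we also have
\[
\sigma_t/\sigma_{u_l}=1+\sum_i\theta_i\phi_i'(Y^i_{u_l})(M^i_t-M^i_{u_l})+O_*(1/n).
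\]
So $\Delta^{(l)}X=\sigma_{u_l}\{w_l+e_l+O_*(1/n)\}$, where the component of $e_l$ corresponding to $I_k$ is
\[
\frac{b(X_{u_l})}{\sqrt n\,\sigma_{u_l}}+\sqrt n\sum_i\theta_i\phi_i'(Y^i_{u_l})\int_{I_k}(M^i_t-M^i_{u_l})\,dW_t=O_*(n^{-1/2}).
\]
Reversing the sign of all Brownian increments after $u_l$ preserves their conditional law, leaves $e_l$ unchanged and turns $w_l$ into $-w_l$. This proves (\ref{center}), and Lemma \ref{log} applies.
\end{proof}

The next two lemmas concern (\ref{y1}). Let $\beta_i:=\lambda_i\phi_i'(0)$, and let $\bar\beta_l$ be the average of $\beta_i$ over $G_l$. For $\pi\in\Pi_+$ these numbers lie in $[C^{-2},C^2]$.

\begin{lem}\label{calib}
Let $\pi\in\Pi_+$. Then $P(\min_l|G_l|\ge n)\to1$, and the $\omega_l$ are well defined with probability tending to one. Moreover, there is a random variable $\gamma=1+o_p(1)$, not depending on $l$, such that
\[
\sum_l(\sigma_0\omega_l-\gamma\bar\beta_l)^2=O_p(1/n).
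\]
\end{lem}

\begin{proof}
{\it Step 1: the interpolation weights.} For $k=0,\dots,5$, put $\bar w_k:=\sqrt nW_{t_k}$ and
\[
\bar x_k:=\sqrt n(X_{t_k}-X_0)/\sigma_0=\bar w_k+O_*(n^{-1/2}).
\]
The matrix with rows $(1,k,k^2,\bar w_k,k\bar w_k,\bar w_k^2)$ has a law which does not depend on $n$. It is almost surely invertible. Indeed, its determinant is a polynomial in $\bar w_1,\dots,\bar w_5$, and at $\bar w_k=k^3$ it is a non-zero generalized Vandermonde determinant. So, with probability tending to one, there is a unique $a\in\mathbb R^6$ with
\[
\sum_ka_k\,(1,k,k^2,\bar x_k,k\bar x_k,\bar x_k^2)=(0,0,0,1,0,0),
\]
and $\|a\|_2=O_p(1)$. It follows that $\sigma_0\omega_l=\sqrt n\sum_ka_k\bar Z^l_{t_k}$, that $\gamma:=\sum_ka_k\bar w_k=1+o_p(1)$, and that
\begin{equation}\label{weights}
\Big|\sum_ka_kk\bar w_k\Big|+\Big|\sum_ka_k\bar w_k^2\Big|=O_p(n^{-1/2}).
\end{equation}
With $R^i_k:=\sqrt n(Z^i_{t_k}-Z^i_0)-\beta_i\bar w_k$, we obtain
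\begin{equation}\label{omega}
\sigma_0\omega_l-\gamma\bar\beta_l=\frac1{|G_l|}\sum_{k=0}^5a_k\sum_{i=1}^p1_{\{i\in G_l\}}R^i_k .
\end{equation}

{\it Step 2: the selected covariates.} We condition on a path of $W$ with $\sup_{t\le1}|W_t|\le L$ and $\sup_{t\le t_5}\sqrt n|W_t|\le L$, and write $P_W,E_W$ for the conditional law and expectation. Such paths have probability close to one for large $L$, uniformly in $n$. In the rest of this proof, constants may depend on $L$.

Under $P_W$, the processes $U^i:=Y^i-\lambda_iW$ are independent Markov processes with unit diffusion coefficient and drift bounded by $C$. By the Gaussian bounds of Aronson (1968), the transition density of such a process from $u$ to $u'$, over a time span in $[1/4,1]$, lies between $ce^{-K(u-u')^2}$ and $K$. The event $\{i\in G_l\}$ says that $Y^i_{u_l}$ lies in an interval which contains $0$ and has length between $c/n$ and $K/n$. Therefore
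\[
P_W(i\in G_l)\ge c/n,\qquad\chi_{il}(u):=P_W(i\in G_l\mid U^i_{t_5}=u)\le K/n .
\]
By Chernoff's bound, $\min_l|G_l|\ge cp/n\ge n$ with $P_W$-probability at least $1-ne^{-cp/n}$.

{\it Step 3: the effect of the selection.} Fix $i$ and put $\xi_k:=\sqrt nU^i_{t_k}$. Taylor's formula gives
\[
R^i_k=\phi_i'(0)\xi_k+\frac{\phi_i''(0)}{2\sqrt n}(\lambda_i\bar w_k+\xi_k)^2+O\Big(\frac{(1+|\xi_k|)^3}n\Big).
\]
By the Markov property, $E_W[1_{\{i\in G_l\}}R^i_k]=E_W[\chi_{il}(U^i_{t_5})R^i_k]$.

Let $Q$ be the law on $[0,t_5]$ of a Brownian motion with constant drift $\mu_i(0)$. The $P_W$-law of $U^i$ has a Girsanov density process $\mathcal E_t$ with respect to $Q$. Its integrand $v_t:=\mu_i(U^i_t+\lambda_iW_t)-\mu_i(0)$ is bounded, and is $O_*(n^{-1/2})$ under $Q$. Thus
\[
E_Q(\mathcal E_{t_5}-1)^2=\int_0^{t_5}E_Q[\mathcal E_t^2v_t^2]\,dt\le K/n^2 .
\]
Since $\chi_{il}\le K/n$, replacing $E_W$ by $E_Q$ changes the expectation of $\chi_{il}(U^i_{t_5})R^i_k$ by at most $K/n^2$. Under $Q$ and given $\xi_5$, the variable $\xi_k$ is Gaussian with mean $k\xi_5/5$ and variance $k-k^2/5$. We conclude that
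\begin{equation}\label{mean}
nE_W[1_{\{i\in G_l\}}R^i_k]=b_1k+b_2k^2+n^{-1/2}(b_3k\bar w_k+b_4\bar w_k^2)+O(1/n),
\end{equation}
where $b_1,\dots,b_4$ depend on $(i,l,W)$ but not on $k$, and are bounded by $K$.

{\it Step 4: conclusion.} Split the inner sum in (\ref{omega}) into its $P_W$-mean and a centered part. The weights $a_k$ annihilate $k$ and $k^2$. By (\ref{weights}) and (\ref{mean}), the means contribute $O_p(p/n^2)$ to the double sum, uniformly in $l$. Each centered part has variance at most
\[
\sum_iE_W[\chi_{il}(U^i_{t_5})(R^i_k)^2]\le Kp/n,
\]
so the sum of their squares over $k$ and $l$ is $O_p(p)$. Using $\|a\|_2=O_p(1)$ and Step 2, we get
\[
\sum_l(\sigma_0\omega_l-\gamma\bar\beta_l)^2=O_p\Big(\frac{n^2}{p^2}\Big(\frac{p^2}{n^3}+p\Big)\Big)=O_p\Big(\frac1n+\frac{n^2}p\Big).
\]
The claim follows from $p\ge n^3$.
\end{proof}

\begin{lem}\label{Z}
For $\pi\in\Pi_+$, the sequence $\eta^Z_l:=\mathcal L(\Delta^{(l)}\bar Z^l)-\log\bar\beta_l-\log\|w_l\|_2$ satisfies $\|H\eta^Z\|_2=O_p(m/n)$.
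\end{lem}

\begin{proof}
The set $G_l$ is $\mathcal F_{u_l}$-measurable. On $\{|G_l|<n\}$, replace $(\Delta^{(l)}\bar Z^l,\bar\beta_l)$ by $(w_l,1)$. By Lemma \ref{calib}, this changes nothing with probability tending to one.

If $i\in G_l$, then $|Y^i_{u_l}|\le K/n$. Conditionally on $\mathcal F_{u_l}$, we thus have for $t\in[u_l,u_{l+1}]$
\begin{align*}
Z^i_t-Z^i_{u_l}={}&\beta_i(W_t-W_{u_l})+\phi_i'(0)(B^i_t-B^i_{u_l})\\
&+\phi_i'(0)\mu_i(0)(t-u_l)+\tfrac12\phi_i''(0)(M^i_t-M^i_{u_l})^2+O_*(n^{-3/2}).
\end{align*}
Averaging over $G_l$ gives $\Delta^{(l)}\bar Z^l=\bar\beta_l\{w_l+e_l'+e_l''+O_*(1/n)\}$, where $e_l'$ comes from the second term and $e_l''$ from the third and fourth. Given $\mathcal F_{u_l}$, the vector $e_l'$ is centered Gaussian, is independent of $w_l$, and has variances at most $K/|G_l|\le K/n$. The vector $e_l''$ is $O_*(n^{-1/2})$ and is invariant under the sign reversal used for Lemma \ref{X}. Both therefore satisfy (\ref{center}), and Lemma \ref{log} applies.
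\end{proof}

We turn to (\ref{y2}).

\begin{lem}\label{Y}
For $\pi\in\Pi_\rho$, the sequence $\eta^Y_l:=\log\|\Delta^{(l)}(\hat\lambda^TY)\|_2-\log\|w_l\|_2$ satisfies $\|H\eta^Y\|_2=O_p(m/\sqrt{n\nu_n})$.
\end{lem}

\begin{proof}
With $B=(B^1,\dots,B^p)^T$, write $\hat\lambda=\Gamma\lambda+V$, where
\[
\Gamma:=\sum_{k\le k_0}\Delta_kX\,\Delta_kW,\qquad V:=\sum_{k\le k_0}\Delta_kX\,\Delta_kB .
\]
We have $\Delta_kX=\sigma_{t_{k-1}}\Delta_kW+O_*(n^{-1/2})$, so $\Gamma\ge cn$ with probability tending to one. On this event $\hat\lambda\ne0$ almost surely, because $B^i$ is independent of $(X,W)$ for $i\notin T_0$. For a fixed unit vector $v$, the same expansion writes $v^TV$ as a sum of martingale differences of bounded variance plus $O_*(\sqrt n)$. Hence $E(v^TV)^2\le Kn$, which gives
\[
\|V\|_2=O_p(\sqrt{np}),\qquad\lambda^TV=O_p(\sqrt n\|\lambda\|_2).
\]
Let $\kappa:=\|\hat\lambda\|_2/|\hat\lambda^T\lambda|\in(0,\infty]$. If $np\rho^4\ge1$, then $\|\lambda\|_2^2\ge\sqrt{p/n}\ge n$. In that case $\hat\lambda^T\lambda\ge\Gamma\|\lambda\|_2^2/2$ with probability tending to one, and
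\[
\kappa^2=O_p\Big(\frac1{\|\lambda\|_2^2}+\frac p{n\|\lambda\|_2^4}\Big)=O_p\Big(\frac1n+\frac1{np\rho^4}\Big).
\]
In all cases, therefore, $\min(1,\kappa^2)=O_p(1/\nu_n)$.

Given $\mathcal F_{u_0}$, we have $\Delta^{(l)}(\hat\lambda^TY)=(\hat\lambda^T\lambda)w_l+\|\hat\lambda\|_2\xi_l$, where all the $w_l$ and $\xi_l$ are independent standard Gaussian vectors. So the $\eta^Y_l$ are conditionally i.i.d. Their conditional variance is at most $K$, since both vectors in the definition of $\eta^Y_l$ are multiples of standard Gaussian vectors. It is also at most $K\kappa^2$, since
\[
\big|\log\|w\pm\kappa\xi\|_2-\log\|w\|_2\big|\le\kappa\|\xi\|_2\big(\|w\|_2^{-1}+\|w\pm\kappa\xi\|_2^{-1}\big).
\]
The filter removes the common conditional mean, and (\ref{H}) completes the proof.
\end{proof}

\subsection{Some bounds on the information in the data}

Let $\nu\in[1,n]$ and $c_0\in(0,1]$. The constants $K$ below depend on neither of them. Put
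\[
J:=\lceil c_0S\log p\rceil\le n,\qquad\alpha:=\min\Big\{\frac1{2S},\frac J{\sqrt{Sn\nu}}\Big\},\qquad\delta:=\alpha\sqrt{S/J},
\]
so that
\begin{equation}\label{delta}
n\nu\delta^2\le J .
\end{equation}
By (\ref{growth}), there are disjoint sets $T_1,\dots,T_{S-1}\subset\{2,\dots,\lfloor p/2\rfloor\}$, each of size $\lceil\sqrt p\rceil$. We use the prior
\[
h:=\alpha\sum_{j=1}^{S-1}\varepsilon_j\mathbf e_{i_j},
\]
where $i_j$ is uniform on $T_j$ and $\varepsilon_j$ is uniform on $\{-1,1\}$. These variables are independent of each other and of the Brownian motions. In this subsection, expectations include the prior.

Let $g_t:=h^TZ_t$. Divide $[0,1)$ into $J$ cells with endpoints $\lfloor jn/J\rfloor/n$. On each cell, let $\tilde g$ be the value of $g$ at the left endpoint, rounded to a nearest multiple of $\delta$. Both $g$ and $\tilde g$ are bounded by $K$. Khintchine's inequality for the signs, together with $Z^i_t-Z^i_s=O_*(|t-s|^{1/2})$, gives $g_t-g_s=O_*(\alpha\sqrt{S|t-s|})$. In particular,
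\begin{equation}\label{round}
g_t-\tilde g_t=O_*(\delta).
\end{equation}

\begin{lem}\label{fano}
Let $\mathcal S$ be a random element independent of $h$ such that $\tilde g$ is a function of $(h,\mathcal S)$. Let $\mathcal D$ be another random element. Suppose that some kernel $Q$ satisfies
\begin{equation}\label{kl}
E\,\KL\big(P(\mathcal D\in\cdot\mid h,\mathcal S)\,\big\|\,Q(\cdot\mid\tilde g,\mathcal S)\big)\le KJ .
\end{equation}
Then every estimator $\check h$ based on $(\mathcal D,\mathcal S)$ satisfies, for all $q\in[1,\infty]$,
\[
P\big(\|\check h-h\|_q<\alpha S^{1/q}/8\big)\le Kc_0+o(1).
\]
\end{lem}

\begin{proof}
An integer-valued variable $U$ has entropy at most $K(1+E|U|)$. The initial value of $\tilde g/\delta$ has absolute mean at most $K\sqrt J$, and each of its $J-1$ increments has absolute mean at most $K$. So $\tilde g$ has entropy at most $KJ$. Writing $\mathrm I$ for mutual information, we get from the chain rule and (\ref{kl})
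\[
\mathrm I(h;\mathcal D,\mathcal S)=\mathrm I(h;\mathcal D\mid\mathcal S)\le KJ+\mathrm I(h;\mathcal D\mid\tilde g,\mathcal S)\le KJ .
\]
Let $\hat\imath_j$ maximize $|\check h_i|$ over $i\in T_j$. If $\hat\imath_j\ne i_j$, then some coordinate in $T_j$ is estimated with error at least $\alpha/2$. The event in the statement thus implies that $\hat\imath_j=i_j$ for at least half of the $j$. If $h$ were independent of the data, this would have probability at most $p_0:=2^{S-1}p^{-(S-1)/4}$. By Fano's inequality, that is, data processing applied to the indicator of this event, its true probability is at most
\[
\frac{\mathrm I(h;\mathcal D,\mathcal S)+\log2}{\log(1/p_0)}\le Kc_0+o(1).\qedhere
\]
\end{proof}

In the next lemma, only one Gaussian coordinate of $B^1$ in each sampling interval is hidden from the statistician.

\begin{lem}\label{levy}
Let $\nu=n$, $b=0$, $\mu_1=0$ and $\theta=\mathbf e_1/2+h$. There exist $\mathcal S$ and $\mathcal D$ satisfying the hypotheses of Lemma \ref{fano} such that
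\begin{description}
\item[$(i)$] $\mathcal S$ determines $(Z^1_{t_k})_k$ and the paths of $W,Z^2,\dots,Z^p$;
\item[$(ii)$] $\mathcal D=(\Delta_kX)_{k\le n}$ with probability at least $1-Kn^{-2}$.
\end{description}
\end{lem}

\begin{proof}
{\it Step 1: the hidden coordinates.} Divide $I_k$ into eight equal parts. On each part take the symmetric tent function $\psi$ which vanishes outside it and has $\int\dot\psi^2dt=1$. Then $0\le\psi\le n^{-1/2}$. The eight variables $n\int\psi\,dW$ are independent centered Gaussians whose variance is a positive absolute constant. Let $\psi_k$ be the tent which maximizes $|\int\psi\,dW|$, so that
\begin{equation}\label{small}
P\Big(n\Big|\int\psi_k\,dW\Big|\le x\Big)\le Kx^8,\qquad x>0 .
\end{equation}
Put
\[
\xi_k:=\int\dot\psi_k\,dB^1,\qquad B^\circ:=B^1-\sum_k\xi_k\psi_k,\qquad\mathcal S:=(W,B^\circ,B^2,\dots,B^p).
\]
Given $W$, the functions $\dot\psi_k$ are non-random and orthonormal. Hence the $\xi_k$ are independent standard Gaussians, independent of $(h,\mathcal S)$. The process $Y^\circ:=\lambda_1W+B^\circ$ agrees with $Y^1$ at the times $t_k$, which proves $(i)$.

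{\it Step 2: linearization.} With $F:=\exp(\phi_1/2)$, we have $\Delta_kX=f_k(\xi_k)$, where
\[
f_k(z):=\sqrt n\int_{I_k}e^{g_t}F(Y^\circ_t+z\psi_k(t))\,dW_t .
\]
Such integrals are first defined for each of the eight non-random choices of the tent. They are then It\^o integrals in the filtration in which $h,B^1,\dots,B^p$ are known at time $0$. The selected one is taken afterwards, which costs at most a factor $8$ in moment bounds. The function $f_k$ is determined by $(h,\mathcal S)$. By the stochastic Fubini theorem, it has a version with an absolutely continuous derivative, and $f_k',f_k''$ are obtained by differentiating under the integral. In particular, $f_k''(z)=O_*(1/n)$ uniformly in $z$.

Define the following functions of $(\tilde g,\mathcal S)$:
\[
\bar f_k:=\sqrt n\,e^{\tilde g_{t_{k-1}}}\int_{I_k}F(Y^\circ_t)\,dW_t,\qquad s_k:=\sqrt n\,e^{\tilde g_{t_{k-1}}}F'(Y^1_{t_{k-1}})\int\psi_k\,dW .
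\]
By (\ref{delta}), $\delta\le n^{-1/2}$. Together with (\ref{round}), this gives
\[
f_k(0)-\bar f_k=O_*(\delta),\qquad f_k'(0)-s_k=O_*\big(n^{-1/2}(\delta+n^{-1/2})\big)=O_*(1/n).
\]
Integrating $|f_k''|$ and using the independence of $\xi_k$, we obtain
\[
V_k:=\sup_{|z|\le|\xi_k|}|f_k'(z)-s_k|=O_*(1/n).
\]
Assumption \ref{reg} gives $1/F'(Y^1_{t_{k-1}})=O_*(1)$. By (\ref{small}) and H\"older's inequality, $1/s_k$ has $L^7$ norm at most $K\sqrt n$. Hence $V_k/s_k$ has $L^6$ norm at most $Kn^{-1/2}$.

{\it Step 3: the divergence.} Let $\mathrm{clip}$ denote the projection onto $[-1/2,1/2]$. Put
\[
v_k(z):=\frac{f_k(0)-\bar f_k}{s_k}+\int_0^z\mathrm{clip}\Big(\frac{f_k'(y)}{s_k}-1\Big)dy,\qquad\mathcal D_k:=\bar f_k+s_k\{\xi_k+v_k(\xi_k)\}.
\]
Then $\mathcal D_k=\Delta_kX$ unless $V_k>|s_k|/2$, an event of probability at most $Kn^{-3}$. So $\mathcal D:=(\mathcal D_k)_k$ satisfies $(ii)$.

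Take $Q:=\bigotimes_k\mathcal N(\bar f_k,s_k^2)$. Given $(h,\mathcal S)$, the $\mathcal D_k$ are independent, and $z\mapsto z+v_k(z)$ is an increasing $C^1$ bijection of $\mathbb R$. We apply the change of variables formula and then Gaussian integration by parts. With $v_k,v_k'$ evaluated at $\xi_k$, the conditional divergence of the $k$-th coordinate is
\begin{align*}
E_{\xi_k}\big[-\log(1+v_k')+\xi_kv_k+v_k^2/2\big]&=E_{\xi_k}\big[v_k'-\log(1+v_k')+v_k^2/2\big]\\
&\le E_{\xi_k}\big[(v_k')^2+v_k^2\big].
\end{align*}
Here $|v_k'|\le V_k/|s_k|$ and $|v_k|\le(|f_k(0)-\bar f_k|+|\xi_k|V_k)/|s_k|$. The expected divergence of each coordinate is therefore at most $K(n\delta^2+1/n)$. The sum over $k$ is at most $K(n^2\delta^2+1)\le KJ$, by (\ref{delta}).
\end{proof}

\begin{lem}\label{weak}
Let $p\rho^4\le1$, $\nu=\nu_n$, $b=0$, $\mu_i=0$ for all $i$, and $\theta=h$. Let $\lambda_i=0$ for $i\le p/2$. Let the other $\lambda_i$ be i.i.d.\ $\mathcal N(0,4\rho^2)$, independent of everything else. Then the hypotheses of Lemma \ref{fano} hold for $\mathcal S:=(B^i)_{i\le p/2}$ and $\mathcal D:=(x,\Xi)$, where
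\[
x:=(\Delta_kX)_{k\le n},\qquad\Xi:=(\Delta_kY^i)_{k\le n,\,i>p/2}.
\]
\end{lem}

\begin{proof}
The process $g$ involves only covariates with $\lambda_i=0$. So (\ref{round}) holds, and $g$ is determined by $(h,\mathcal S)$. Given $(h,\mathcal S)$, the $x_k$ are independent with laws $\mathcal N(0,n\int_{I_k}e^{2g_t}dt)$. Let $w:=(\Delta_kW)_{k\le n}$. Given also $W$, the columns of $\Xi$ are i.i.d.\ $\mathcal N(0,\mathrm{Id}+4\rho^2ww^T)$.

Under $Q$, let the $x_k$ be independent with laws $\mathcal N(0,\exp(2\tilde g_{t_{k-1}}))$. Given $x$, let the columns of $\Xi$ be i.i.d.\ $\mathcal N(0,\mathrm{Id}+4\rho^2\tilde w\tilde w^T)$, where $\tilde w_k:=\exp(-\tilde g_{t_{k-1}})x_k$.

For covariance matrices $\Sigma,\Sigma'\succeq c\,\mathrm{Id}$, we bound the divergence by its symmetrization:
\[
\KL\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\tfrac12\mathrm{tr}\big[(\Sigma'^{-1}-\Sigma^{-1})(\Sigma-\Sigma')\big]\le\frac{\|\Sigma-\Sigma'\|_F^2}{2c^2}.
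\]
By the chain rule, the convexity of the divergence and (\ref{round}), the left-hand side of (\ref{kl}) is at most
\[
Kn\delta^2+Kp\rho^4E\big[\|w-\tilde w\|_2^2(\|w\|_2+\|\tilde w\|_2)^2\big].
\]
Under the true law, $\tilde w_k-w_k=\sqrt n\int_{I_k}(e^{g_t-\tilde g_t}-1)\,dW_t=O_*(\delta)$. The last display is thus at most $Kn\delta^2(1+np\rho^4)\le Kn\nu_n\delta^2\le KJ$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
For the responses (\ref{y1}), with probability tending to one,
\[
\eta_l=y_l-\theta^TZ_{u_l}=\eta^X_l-\eta^Z_l+\log\frac{\sigma_0|\omega_l|}{\gamma\bar\beta_l}+\log\frac\gamma{\sigma_0}.
\]
The filter removes the last term. By Lemma \ref{calib}, the ratios in the third term tend to one uniformly in $l$, and the sum of the squares of their logarithms is $O_p(1/n)$. By (\ref{H}), that term contributes $O_p(\sqrt m/n)$ to $\|H\eta\|_2$. Lemmas \ref{X} and \ref{Z} now give $\|H\eta\|_2=O_p(m/n)$. Since $\tau m\le2(K_0S)^{3/2}\log p$, the theorem follows from Lemma \ref{reduce}.
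\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\nu=n$ and $\theta=\mathbf e_1/2+h$, which belongs to $\Theta_S$. Note that
\[
\alpha S^{1/q}\ge S^{\frac1q-1}\min\Big\{\frac12,\frac{c_0S^{3/2}\log p}n\Big\}.
\]
Given an estimator, let $\mathcal A:=\{\|\check\theta-\theta\|_q<\alpha S^{1/q}/8\}$. Let $P^0$ be the joint law of the prior and the processes when $\mu_1$ is replaced by zero. Apply the estimator with $\mathcal D$ in place of $(\Delta_kX)_k$. Lemmas \ref{fano} and \ref{levy} then give $P^0(\mathcal A)\le Kc_0+o(1)$.

The joint law $P$ for the given $\mu_1$ is obtained from $P^0$ by the Girsanov density
\[
\exp\Big(\int_0^1\mu_1(Y^1_t)\,dB^1_t-\frac12\int_0^1\mu_1(Y^1_t)^2dt\Big),
\]
whose second moment is at most $e^{C^2}$. Hence $P(\mathcal A)\le e^{C^2/2}P^0(\mathcal A)^{1/2}$, which is less than $\epsilon$ for small $c_0$ and large $n$. The supremum over $\theta$ of the error probability is at least its average under the prior, and the theorem follows.
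\end{proof}

\begin{proof}[Proof of Theorem \ref{trans}]
For the responses (\ref{y2}), we have $\eta=\eta^X-\eta^Y$. Since $\nu_n\le n$, Lemmas \ref{X} and \ref{Y} give $\|H\eta\|_2=O_p(m/\sqrt{n\nu_n})$. Lemma \ref{reduce} yields $(i)$.

For $(ii)$, consider first those $n$ with $p\rho^4>1$. Then $\nu_n=n$, and Theorem \ref{lower} applies with $\lambda_i=1$ for all $i$. For the other $n$, use the prior of Lemma \ref{weak}. As $\rho\le p^{-1/4}$, it satisfies $\|\lambda\|_\infty\le1$ and $\|\lambda\|_2^2\ge p\rho^2$ with probability tending to one. It therefore gives mass $1-o(1)$ to $\Theta_S\times\Pi_\rho$. The observations are functions of $(\mathcal D,\mathcal S)$, and
\[
\alpha S^{1/q}\ge S^{\frac1q-1}\min\{1/2,\,c_0r_n\}.
\]
Lemma \ref{fano} with small $c_0$ proves $(ii)$. When $\rho=0$, the prior is concentrated on $\lambda=0$, which gives the last assertion.
\end{proof}

\end{document}
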